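\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Foresight as Friction: First-Order Comparative Statics of Bounded Foresight Equilibria in Competitive Economies with Heterogeneous Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the $N$-bounded foresight equilibrium of Islah and Light (2025), agents forecast the population state for $N$ periods and treat it as constant afterwards. Simulations for $N\le2$ suggested that foresight raises aggregate volatility. We prove comparative statics results for arbitrary horizons. They hold to first order in aggregate shocks, in economies with finitely many individual states, separable action costs and symmetric, downward-sloping price effects, when agents freeze their last forecast. In all these economies foresight acts as an adjustment cost on the population state, and this cost grows with $N$. Among economies whose population state can respond in every direction, we characterize those in which positive foresight produces no cobweb oscillations under any demand system. They satisfy a reversibility condition, which holds in logit models of lumpy investment and in capacity and quality ladders with logistic cost shocks. In every reversible economy with one price and a persistent first-order autoregressive shock, the long-run variance of output increases strictly with $N\ge1$, but the variance itself is never monotone. It falls with the first period of foresight, and it eventually rises to its rational expectations level from below. With one state variable it is U-shaped. With random-walk shocks, each further period of foresight makes growth less volatile and the deviation from trend more volatile.
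\end{abstract}

\section{Introduction}

With heterogeneous agents and aggregate shocks, rational expectations ask every agent to forecast a distribution into the indefinite future. \citet{moll} argues that this assumption should be replaced. \citet{il} propose the $N$-Bounded Foresight Equilibrium ($N$-BFE). Agents optimize over an infinite horizon, hold consistent forecasts of the population state for $N$ periods, and assume that it then stops moving. One period later they repeat the exercise.

To use this concept one needs to know how its predictions depend on $N$. Islah and Light prove existence, simulate $N=0,1,2$, and find that aggregate volatility rises with $N$. They interpret this as a new channel of fluctuations. It has remained open whether the pattern is general and what happens at longer horizons, where the size of the forecast tree prevents simulation. Two obstacles stand in the way. An $N$-BFE does not in general solve the planner's problem, even in an efficient economy. Moreover, the observed economy carries out only the first step of each plan.

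Our starting point is that freezing a level is the same as setting its later changes to zero. When the linearized equilibrium conditions are written in changes, the planner's structure returns. This gives three results, all to first order in aggregate shocks and under the assumptions of Section~\ref{sec:model}.

First, foresight is a friction (Theorem~\ref{thm:friction}). Agents with $N$ periods of foresight behave like agents with none who pay a charge proportional to the current change in the population state, apart from a reweighting of transitory shocks. The charge is a positive semidefinite matrix that increases with $N$. A Le Chatelier principle follows: the matrix of present-value responses to permanent shocks, when these values converge, is symmetric at every horizon and decreases with the horizon. The individual technology and the number of prices are arbitrary here.

Second, suppose that incentives can move the population state in every direction. Then the roots of the law of motion are real and positive, for all demand systems and all $N\ge1$, if and only if the technology is \emph{reversible} (Theorem~\ref{thm:rev}). In that case every root is nondecreasing in $N$.

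Third, we describe the foresight channel in reversible economies with one price (Theorem~\ref{thm:vol}). Under a persistent autoregressive shock, every period of foresight after the first raises the height of long booms and the depth of long recessions. Yet the variance of output is not monotone in any such economy. It falls from $N=0$ to $N=1$, and it increases strictly for all large $N$. Volatility is therefore minimized at a finite, positive horizon. Under random-walk shocks the comparison is monotone throughout: foresight smooths growth and enlarges the deviation from trend.

Two forces explain the nonmonotonicity. Firms that see a boom under way anticipate further entry and hold back, which slows the economy. Firms at the top of a boom anticipate that their rivals will shrink and invest more, which lifts the peak. The second force needs at least two periods of foresight, and it prevails at long horizons.

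Our results concern small shocks, except for a bound on booms and recessions in ladder models (Proposition~\ref{prop:large}). They cover the linearized growth model, but not the economy of \citet{ks} with uninsurable income risk, where price effects need not be symmetric.

The closest work, besides \citet{il}, studies horizons under other assumptions on beliefs. \citet{woodford} closes finite plans with a learned value function. \citet{bem} show that the Ramsey equilibrium is stable under adaptive learning at all horizons and that transitions depend on the horizon. \citet{ehms} link longer horizons to weaker expectational feedback and lower volatility in an asset market. In mean field games, \citet{neumann} studies myopic adjustment, \citet{eich} study receding horizons, and \citet{abs} approximate infinite horizons by finite ones. The idea that neglect of competitors causes overreaction appears in \citet{gh}, and the attenuation of equilibrium effects by limited reasoning in \citet{fw}. \citet{ah} show that incomplete information acts like an adjustment cost, and \citet{cai} obtains inertia from extrapolation. In our setting it is better foresight that adds inertia. We know of no earlier theorem that ranks fluctuations across the horizons of an $N$-BFE.

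We use several classical ideas: the Le Chatelier principle \citep{samuelson}, the monotonicity of Riccati iterations \citep{bgpk}, the link between symmetry and real roots in optimal growth \citep{ms}, and Lanczos tridiagonalization.

\section{Foresight in the Growth Model}\label{sec:growth}

Consider the Krusell--Smith economy without idiosyncratic risk. Output is $e^{z}f(K)$, the discount factor is $\beta$, utility is logarithmic, and $\mathbb E_tz_{t+1}=\rho z_t$. Let $C$ and $Y$ be steady-state consumption and output. Let $m_j$ and $\hat c_j$ be the deviations of capital and consumption that a household plans, on average, for $j$ periods ahead. In an $N$-BFE it expects aggregate capital to be $m_{j\wedge N}$, where $j\wedge N=\min(j,N)$. Its linearized budget constraint and Euler equation are
\[
\hat c_j+m_{j+1}=m_j/\beta+Y\rho^jz_t,\qquad
\hat c_j-\hat c_{j-1}=\beta C\,(f''m_{j\wedge N}+f'\rho^jz_t).
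\]
Eliminating consumption gives
\begin{equation}\label{eq:growth}
m_j=m_{j-1}+y_j,\qquad y_j=\rho^{j-1}\xi_t-b\,m_{j\wedge N}+\beta y_{j+1},
\end{equation}
where $b=\beta^2C|f''|$ and $\xi_t$ is a positive multiple of $z_t$.

Table~\ref{tab} evaluates the formulas of the Appendix for this model. Persistence increases with foresight, and so does the capital stock reached in a long boom. The standard deviation falls over $N=0,1,2$ and then more than doubles. We now show that this pattern does not depend on the calibration, and that its main features survive heterogeneity.

\begin{table}[h]
\centering
\begin{tabular}{l||cccccc|c}
$N$ & 0&1&2&3&4&5&$\infty$\\ \hline
Autoregressive root & .840&.862&.879&.892&.902&.910&.965\\
Height of a long boom & .248&.248&.258&.275&.296&.322&1\\
Standard deviation & .462&.438&.435&.444&.462&.484&1
\end{tabular}
\caption{Capital in the linearized growth model with $\beta=0.99$, capital share $0.36$, depreciation $0.025$ and $\rho=0.75$. The last two rows are relative to rational expectations.}\label{tab}
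\end{table}

\section{Model}\label{sec:model}

\textit{Agents and states.} Time is discrete. A unit mass of agents occupies a finite set $X$ of individual states, with distribution $s_t$. The aggregate shock is $\varepsilon z_t$. Here $z_t$ is a stationary finite Markov chain with positive transition probabilities, mean zero, positive variance and $\mathbb E_tz_{t+1}=\rho z_t$, $0<\rho<1$.

\textit{Actions and states' dynamics.} An agent in state $x$ chooses $a$ from a compact set and moves to $x'$ with probability $\pi(x'|x,a)$, independently of other agents.

\textit{Payoff.} The period payoff is $u(x,\varepsilon z,s)-k(x,a)$, discounted by $\beta\in(0,1)$. The functions $u$, $k$ and $\pi$ are continuous. For $V\in\mathbb R^X$ put
\[
H_x(V)=\max_a\Big\{\sum_{x'}\pi(x'|x,a)V(x')-k(x,a)\Big\}.
\]
Where $H_x$ is differentiable, $\nabla H_x$ is the vector of optimal transition probabilities.

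\textit{Information structure.} As in the simulations of \citet{il}, agents freeze the last population state that they forecast, and they know that the shock keeps moving. An $N$-BFE at $(s_t,z_t)$ consists of forecasts $\hat s_j$ and bounded values $V_j$, both functions of $z_t,\dots,z_{t+j}$, such that $\hat s_0=s_t$ and
\[
V_j=u(\cdot,\varepsilon z_{t+j},\hat s_{j\wedge N})+H(\beta\mathbb E_{t+j}V_{j+1}),\qquad
\hat s_{j+1}=\sum_x\hat s_j(x)\nabla H_x(\beta\mathbb E_{t+j}V_{j+1}).
\]
For $j>N$, $\hat s_j$ only records the consequences of agents' plans and does not enter their beliefs. The economy moves to $s_{t+1}=\hat s_1$, where a new $N$-BFE is formed.

Let $\mathcal X$ be the space of vectors in $\mathbb R^X$ whose entries sum to zero.

\begin{assumption}\label{as}
For $\varepsilon=0$ there is a stationary equilibrium $(s^*,V^*)$ with the following properties.

(i) $H$ is $C^2$ near $\beta V^*$, and $u$ is $C^1$ near $(0,s^*)$.

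(ii) The individual transition matrix $P$ has a single recurrent class, which is aperiodic.

(iii) The matrix $B=-\partial u/\partial s$ at $(0,s^*)$ is symmetric and positive semidefinite on $\mathcal X$.
\end{assumption}

Part (iii) holds whenever $u(x,\cdot,s)$ is the derivative of a concave $C^2$ total surplus with respect to $s(x)$. This is the case for competitive industries with any number of goods.

\subsection{The Linearized Equilibrium}

We identify value vectors that differ by a constant, so that they also lie in $\mathcal X$. Primes denote transposes, and $\preceq$ is the positive semidefinite order. On $\mathcal X$ define
\[
A=P',\qquad W=\beta\sum_xs^*(x)\nabla^2H_x(\beta V^*).
\]
The matrix $A$ moves the population when policies are fixed. The matrix $W$ is its response to incentives, and $W\succeq0$ because each $H_x$ is convex. Let $c$ be the derivative of $u$ with respect to the shock, and put $\xi_t=\rho z_t$ and $\zeta_t=c\,\xi_t$. The expected first-order deviations $m_j$ of $\hat s_j$ and $y_j$ of $V_j$ satisfy, with $\zeta=\zeta_t$,
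\begin{equation}\label{eq:plan}
m_j=Am_{j-1}+Wy_j,\qquad y_j=\rho^{j-1}\zeta-Bm_{j\wedge N}+\beta A'y_{j+1},\qquad j\ge1.
\end{equation}

\begin{definition}
A \emph{linear economy} is a system \eqref{eq:plan} on a Euclidean space, in which $W,B\succeq0$ are symmetric, the spectral radius of $A$ is at most one, and $0<\rho\le1$. An \emph{$N$-plan} is a solution with $(y_j)$ bounded. A \emph{rolling path} is a sequence $(m_t)$ in which each $m_{t+1}$ is the first step of an $N$-plan that starts from $m_t$ with shock $\zeta_t$.
\end{definition}

The case $\rho=1$ describes permanent shocks. The growth model \eqref{eq:growth} is the linear economy with $A=W=1$. Proofs of the results below are in the Appendix.

\begin{theorem}\label{thm:friction}
In a linear economy let
\begin{equation}\label{eq:ric}
R_0=0,\qquad R_{N+1}=B+\beta A'(I+R_NW)^{-1}R_NA .
\end{equation}

(i) These matrices are symmetric, and $0=R_0\preceq R_1\preceq R_2\preceq\cdots$. There are matrices $F_N$, with $F_1=F_0$ and with $F_N=I$ when $\rho=1$, such that the rolling paths are exactly the solutions of
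\begin{equation}\label{eq:law}
m_{t+1}=Am_t+W(I-\beta A')^{-1}\big[F_N\zeta_t-Bm_t-R_N(m_{t+1}-m_t)\big].
\end{equation}

(ii) Let $\rho=1$, $m_0=0$ and $\zeta_t\equiv\zeta$. There are symmetric matrices $J_0\succeq J_1\succeq\cdots\succeq0$ such that every rolling path with horizon $N$ and $\sum_t\beta^t|m_t|<\infty$ satisfies
\[
(1-\beta)\sum_{t\ge0}\beta^tm_{t+1}=J_N\zeta .
\]
\end{theorem}

By part (ii), a permanent subsidy to any activity raises the present value of that activity by weakly less when agents have more foresight. Equation \eqref{eq:law} also dispenses with the forecast tree: its coefficients take $N$ steps of a matrix recursion.

Call the horizon $N$ \emph{regular} if $I+W(I-\beta A')^{-1}R_N$ is invertible. Then \eqref{eq:law} reads $m_{t+1}=A_Nm_t+C_N\zeta_t$, and we call the eigenvalues of $A_N$ the \emph{roots}. A regular horizon is \emph{stable} if all roots have modulus below one. The next result justifies the linearization.

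\begin{proposition}\label{prop:nonlinear}
Suppose that Assumption~\ref{as} holds, that the horizons $0,\dots,N$ are regular, and that $N$ is stable. For small $\varepsilon$ and $s_t$ near $s^*$ there is exactly one $N$-BFE near the stationary equilibrium. These equilibria generate a stationary process $s^\varepsilon_t$. As $\varepsilon\to0$, $(s_t^\varepsilon-s^*)/\varepsilon$ converges to the stationary solution of \eqref{eq:law}, uniformly over shock histories.
\end{proposition}

\subsection{Reversible Economies}

\begin{definition}
A linear economy is \emph{reversible} if $W\succ0$ and $W=A\Sigma$ for a symmetric matrix $\Sigma\succ0$.
\end{definition}

This condition involves only $A$ and $W$. In Section~\ref{sec:app} it follows from time reversibility of the individual Markov chain, together with the form of the adjustment cost. It also has an exact economic meaning.

\begin{theorem}\label{thm:rev}
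Fix $\beta$, $A$ and $W\succ0$ in a linear economy. The following are equivalent.

(a) The economy is reversible.

(b) For every $B\succeq0$, every horizon $N\ge1$ is regular and all its roots lie in $(0,1]$.

(c) For every $B\succeq0$, the horizon $N=1$ is regular and all its roots are real and positive.

\noindent In a reversible economy the roots at $N=0$ are real as well, and for each $i$ the $i$th largest root is nondecreasing in $N\ge0$.
\end{theorem}

\subsection{Foresight and Volatility}

A linear economy has \emph{one price} if $B=bcc'$ and $\zeta_t=c\,\xi_t$, where $b>0$, $c\ne0$, and $c'm\neq0$ for every nonzero $m$ with $Am=m$. The last condition is vacuous under Assumption~\ref{as}. Output is $Q_t=c'm_t$. This case arises when a firm in state $x$ sells $q(x)$ units at a price that depends on the shock and falls with total output.

For a stable horizon write
\[
Q_{t+1}=\sum_{k\ge0}t_{N,k}\,\xi_{t-k},\qquad T_N(w)=\sum_{k\ge0}t_{N,k}w^k,\qquad L_N=T_N(1).
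\]
During a long spell with $\xi_t=\xi$, output approaches $L_N\xi$. When $\rho<1$, the long-run variance $\lim_n n^{-1}\operatorname{Var}(Q_1+\dots+Q_n)$ is $L_N^2$ times that of the shock, and we let $\sigma_N^2$ be the stationary variance of $Q_t$. We set $\sigma_0=\infty$ if the horizon $0$ is unstable. The subscript $\infty$ refers to rational expectations, that is, to the bounded solution of \eqref{eq:plan} with $m_j$ in place of $m_{j\wedge N}$.

\begin{theorem}\label{thm:vol}
In a reversible linear economy with one price, every horizon $N\ge1$ is stable, and the law of motion converges to that under rational expectations as $N\to\infty$. If $0<\rho<1$, then:

(i) $0<L_1<L_2<L_3<\dots<L_\infty$. If the horizon $0$ is stable, then $L_0=L_1$.

(ii) $\sigma_0>\sigma_1$, and $\sigma_N<\sigma_{N+1}<\sigma_\infty$ for all sufficiently large $N$. If the horizon $0$ is stable, the first period of foresight lowers the spectral density of output at every nonzero frequency.

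(iii) If $m_t$ is one-dimensional, there is $N^*\ge1$ such that
\[
\sigma_0>\sigma_1>\dots>\sigma_{N^*}\le\sigma_{N^*+1}<\sigma_{N^*+2}<\cdots .
\]

\noindent If instead $\rho=1$ and $\xi_t$ is a random walk whose increments have mean zero and finite positive variance, then:

(iv) $L_N=L$ does not depend on $N$. For $N\ge1$, the stationary variance of growth, $Q_{t+1}-Q_t$, is strictly decreasing in $N$. The stationary variance of the deviation from trend, $Q_t-L\xi_t$, is strictly increasing in $N$.
\end{theorem}

Under Assumption~\ref{as}, Proposition~\ref{prop:nonlinear} carries any finite set of these strict comparisons of variances and of long-spell levels, between stable finite horizons and for $\rho<1$, to the nonlinear economy with small shocks.

The initial decline in volatility can be long.

\begin{corollary}\label{cor}
In the growth model \eqref{eq:growth}, fix $\beta$ and $\rho<1$ such that no integer power of $\rho$ equals $1/2$. For all sufficiently small $b>0$, volatility is minimized at the half-life of the shock: $N^*=\min\{N:\rho^N<1/2\}$.
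\end{corollary}

\begin{remark}
Reversibility cannot be dropped from Theorem~\ref{thm:vol}(i). Let machines last exactly two periods, so that $A=\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$, $W=\operatorname{diag}(1,0)$ and $c=(1,1)'$. Planned purchases satisfy
\[
a_j=p_j+\beta p_{j+1},\qquad p_j=\rho^{j-1}\xi-bQ_{j\wedge N},\qquad Q_j=a_j+a_{j-1}.
\]
The horizons $2$ and $3$ are stable for small $b$. At their rest points with $\xi=1$ we have $a_0=a_1=L_N/2$. Put $e=Q_2-Q_1$, $d=Q_3-Q_2$ and $h=(1-\rho)(1+\beta\rho)$. Then
\[
(1+2b+2\beta b)\,a_1=1+\beta\rho-\beta be,\qquad (1+b)e=-h-\beta b\,d\,1_{\{N=3\}}.
\]
For $N=3$ we also have $(1+b)d=e-\rho h$, which gives $d<0$. Hence $e$ is larger at $N=3$ than at $N=2$, and $L_3<L_2$.
\end{remark}

\section{Applications}\label{sec:app}

The simplest application is an industry with linear demand, quadratic investment costs, additive idiosyncratic shocks and finitely many types with depreciation rates in $(0,1)$. There $A$ and $W$ are positive diagonal matrices, so the economy is reversible, and \eqref{eq:plan} is exact for shocks of any size. We now turn to two nonlinear models.

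\subsection{Lumpy Investment}

Let $X\subset\mathbb R^d$ be a finite set of capital stocks. Each period a firm chooses its next stock $x'$. It pays $k(x,x')$ and receives an independent Gumbel payoff shock of scale $\kappa$ for each alternative. Thus
\[
H_x(V)=\kappa\log\sum_{x'}\exp\big((V(x')-k(x,x'))/\kappa\big).
\]
Equivalently, it chooses a lottery over $x'$ at an entropy cost. Let
\[
k(x,x')=k_0\,1_{\{x\ne x'\}}+k_1|x'-x|+k_2|x'-x|^2+\phi(x)+\psi(x'),
\]
where $k_0,k_1,k_2\ge0$ are not all zero and $\phi,\psi$ are arbitrary. This allows fixed costs, convex costs and a resale discount.

\subsection{Capacity and Quality Ladders}

Let $X=\{0,\dots,n\}$. As in \citet{pm}, a firm gains a rung with a probability $\theta$ that it chooses at cost $k(\theta)$. Independently, it loses a rung with probability $\delta\in(0,1)$. The outcome is truncated to $X$. Profit is $q(x)p(\bar Q,z)$, where $\bar Q=\sum_xq(x)s(x)$.

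Both oligopoly models of \citet{il} have this form, with $k(\theta)=d\theta/(1-\theta)$. Theorem~\ref{thm:friction} applies to them unless some firm is exactly on the margin of a corner solution. If instead an upgrade costs $d$ plus an independent logistic shock of scale $\kappa$, then
\[
k(\theta)=d\theta+\kappa\big[\theta\log\theta+(1-\theta)\log(1-\theta)\big].
\]

\begin{proposition}\label{prop:examples}
The lumpy investment model and the ladder model with logistic cost shocks are reversible at every stationary equilibrium that satisfies Assumption~\ref{as}.
\end{proposition}

Theorem~\ref{thm:vol} therefore applies to both models when there is one price, whatever the number of states and the nonconstant function $q$. A weak form of its part (i) holds for large shocks and for general costs, including those of Islah and Light.

\begin{proposition}\label{prop:large}
In the ladder model let $k$ be continuous and strictly convex on $[0,\bar\theta]$, with $\bar\theta<1$. Let $q$ be nondecreasing, and let $p$ be continuous and nonincreasing in $\bar Q$. Let $\bar Q^z$ be output at a rest point of the zero-foresight economy when the shock stays at $z$. For shocks of any size, every rational expectations equilibrium satisfies
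\[
\liminf_{t\to\infty}\ \min\bar Q_t\ \le\ \bar Q^z\ \le\ \limsup_{t\to\infty}\ \max\bar Q_t
\]
for every $z$, where the minimum and maximum are taken over shock histories.
\end{proposition}

\begin{remark}
Theorem~\ref{thm:vol}(i) and Proposition~\ref{prop:large} agree with the wider peaks and troughs simulated by \citet{il}. The inequality $\sigma_0>\sigma_1$ runs against their Tables 1 and 3. Their models lie outside the hypotheses of Theorem~\ref{thm:vol}, so there is no formal contradiction. Their Tables 4 and 5 also report positive one-period forecast errors for $N\ge1$, whereas these errors are zero in the exact equilibrium studied here, since $s_{t+1}=\hat s_1$.
\end{remark}

\section{Conclusion}

In linearized competitive economies, the horizon of a bounded foresight equilibrium acts like an adjustment cost. In reversible economies with one price, this makes fluctuations more persistent and long swings larger as the horizon grows, while the variance falls at first and rises in the end. A comparison of the shortest horizons can thus point away from the rational expectations limit, as it does in Table~\ref{tab}.

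We have not determined the shape of $\sigma_N$ at intermediate horizons when there are several state variables. Whether similar rankings hold under uninsurable income risk is also open.

\begin{thebibliography}{99}
\bibitem[Angeletos and Huo(2021)]{ah} Angeletos, G.-M. and Z. Huo (2021): ``Myopia and Anchoring,'' \emph{American Economic Review}, 111, 1166--1200.
\bibitem[Ayd{\i}n et al.(2025)]{abs} Ayd{\i}n, U., T. Ba\c{s}ar, and N. Saldi (2025): ``Approximation of Discrete-Time Infinite-Horizon Mean-Field Equilibria via Finite-Horizon Mean-Field Equilibria,'' arXiv:2509.01039.
\bibitem[Berman and Plemmons(1994)]{bp} Berman, A. and R. J. Plemmons (1994): \emph{Nonnegative Matrices in the Mathematical Sciences}, SIAM.
\bibitem[Bitmead et al.(1985)]{bgpk} Bitmead, R. R., M. Gevers, I. R. Petersen, and R. J. Kaye (1985): ``Monotonicity and Stabilizability Properties of Solutions of the Riccati Difference Equation,'' \emph{Systems \& Control Letters}, 5, 309--315.
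\bibitem[Branch et al.(2010)]{bem} Branch, W., G. W. Evans, and B. McGough (2010): ``Finite Horizon Learning,'' working paper.
\bibitem[Cai(2026)]{cai} Cai, M. (2026): ``Explaining the Macroeconomic Inertia Puzzle,'' arXiv:2607.27548.
\bibitem[Eich et al.(2024)]{eich} Eich, Y., C. Fabian, K. Cui, and H. Koeppl (2024): ``Bounded Rationality Equilibrium Learning in Mean Field Games,'' arXiv:2411.07099.
\bibitem[Evans et al.(2022)]{ehms} Evans, G. W., C. Hommes, B. McGough, and I. Salle (2022): ``Are Long-Horizon Expectations (De-)Stabilizing? Theory and Experiments,'' \emph{Journal of Monetary Economics}, 132, 44--63.
\bibitem[Farhi and Werning(2019)]{fw} Farhi, E. and I. Werning (2019): ``Monetary Policy, Bounded Rationality, and Incomplete Markets,'' \emph{American Economic Review}, 109, 3887--3928.
\bibitem[Greenwood and Hanson(2015)]{gh} Greenwood, R. and S. G. Hanson (2015): ``Waves in Ship Prices and Investment,'' \emph{Quarterly Journal of Economics}, 130, 55--109.
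\bibitem[Islah and Light(2025)]{il} Islah, B. and B. Light (2025): ``Bounded Foresight Equilibrium in Large Dynamic Economies with Heterogeneous Agents and Aggregate Shocks,'' arXiv:2502.16536.
\bibitem[Krusell and Smith(1998)]{ks} Krusell, P. and A. A. Smith, Jr. (1998): ``Income and Wealth Heterogeneity in the Macroeconomy,'' \emph{Journal of Political Economy}, 106, 867--896.
\bibitem[Magill and Scheinkman(1979)]{ms} Magill, M. and J. A. Scheinkman (1979): ``Stability of Regular Equilibria and the Correspondence Principle for Symmetric Variational Problems,'' \emph{International Economic Review}, 20, 297--315.
\bibitem[Moll(2025)]{moll} Moll, B. (2025): ``The Trouble with Rational Expectations in Heterogeneous Agent Models: A Challenge for Macroeconomics,'' arXiv:2508.20571.
\bibitem[Neumann(2020)]{neumann} Neumann, B. A. (2020): ``A Myopic Adjustment Process for Mean Field Games with Finite State and Action Space,'' arXiv:2008.13420.
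\bibitem[Pakes and McGuire(1994)]{pm} Pakes, A. and P. McGuire (1994): ``Computing Markov-Perfect Nash Equilibria: Numerical Implications of a Dynamic Differentiated Product Model,'' \emph{RAND Journal of Economics}, 25, 555--589.
\bibitem[Samuelson(1947)]{samuelson} Samuelson, P. A. (1947): \emph{Foundations of Economic Analysis}, Harvard University Press.
\bibitem[Woodford(2019)]{woodford} Woodford, M. (2019): ``Monetary Policy Analysis When Planning Horizons Are Finite,'' \emph{NBER Macroeconomics Annual}, 33, 1--50.
\end{thebibliography}

\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:friction}]
(i) For symmetric $R\succeq0$, the matrix $I+RW$ is invertible, $(I+RW)^{-1}R$ is symmetric, and
\[
v'(I+RW)^{-1}Rv=\min_a\big\{|a|^2+(v+W^{1/2}a)'R(v+W^{1/2}a)\big\}.
\]
So the map in \eqref{eq:ric} preserves the order $\preceq$. Since $R_1=B\succeq R_0$, the sequence is nondecreasing. Define
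\begin{equation}\label{eq:G}
G_0=\beta A'(I-\beta\rho A')^{-1},\quad G_{k+1}=\beta A'(I+R_kW)^{-1}(I+\rho G_k),\quad F_k=I-(1-\rho)G_k.
\end{equation}
Then $G_1=G_0$.

Given an $N$-plan, put $v_j=m_j-m_{j-1}$ and $d_j=y_j-y_{j-1}$. System \eqref{eq:plan} is equivalent to its two equations at $j=1$ together with
\begin{equation}\label{eq:diff}
v_j=Av_{j-1}+Wd_j,\qquad d_j=-(1-\rho)\rho^{j-2}\zeta-1_{\{j\le N\}}Bv_j+\beta A'd_{j+1},\qquad j\ge2.
\end{equation}
We claim that, for $j\ge1$ and $k=\max(N-j+1,1)$,
\begin{equation}\label{eq:claim}
\beta A'd_{j+1}=-(R_k-B)v_j-(1-\rho)\rho^{j-1}G_k\zeta .
\end{equation}
For $j\ge\max(N,1)$, solving the bounded sequence $d$ forward gives
\begin{equation}\label{eq:tail}
d_{j+1}=-(1-\rho)\rho^{j-1}(I-\beta\rho A')^{-1}\zeta,
\end{equation}
which implies \eqref{eq:claim}. Suppose that \eqref{eq:claim} holds at some $j$ with $2\le j\le N$. Substituting it into \eqref{eq:diff} and eliminating $v_j$ gives
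\begin{equation}\label{eq:step}
(I+R_kW)d_j=-R_kAv_{j-1}-(1-\rho)\rho^{j-2}(I+\rho G_k)\zeta .
\end{equation}
By \eqref{eq:ric} and \eqref{eq:G}, this implies \eqref{eq:claim} at $j-1$. The claim follows by backward induction.

The second equation of \eqref{eq:plan} at $j=1$ now becomes
\begin{equation}\label{eq:y1}
(I-\beta A')y_1=\zeta-Bm_{1\wedge N}+\beta A'd_2=F_N\zeta-Bm_0-R_Nv_1 ,
\end{equation}
both for $N\ge1$ and for $N=0$. The first equation then gives \eqref{eq:law}.

Conversely, let $m_1$ solve \eqref{eq:law}. Define $y_1$ by \eqref{eq:y1}, and define $d_j$ and $v_j$ successively by \eqref{eq:step}, \eqref{eq:tail} and the first equation of \eqref{eq:diff}. Then \eqref{eq:claim} holds, and so does \eqref{eq:diff}. The sequence $d$ is summable by \eqref{eq:tail}, so $y$ is bounded and we have an $N$-plan.

(ii) Let $\bar m=(1-\beta)\sum_t\beta^tm_{t+1}$. Since $m_0=0$, we have $(1-\beta)\sum_t\beta^tm_t=\beta\bar m$. Summing \eqref{eq:law} gives $\bar m=J(\zeta-E_N\bar m)$, where
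\[
J=(I-\beta A)^{-1}W(I-\beta A')^{-1}\succeq0,\qquad E_N=\beta B+(1-\beta)R_N\succeq 0.
\]
Hence $\bar m=J_N\zeta$ with $J_N=J^{1/2}(I+J^{1/2}E_NJ^{1/2})^{-1}J^{1/2}$. This is nonincreasing because $E_N$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonlinear}]
The value under a frozen state $s$ is the unique solution of $V(z)=u(\cdot,\varepsilon z,s)+H(\beta\mathbb E[V(z')|z])$. The right side is a $\beta$-contraction in $V$, so the solution is $C^1$ in $(s,\varepsilon)$ near $(s^*,0)$. Near the stationary equilibrium, an $N$-BFE is thus a solution of a finite square system of $C^1$ equations on the tree of depth $N$.

Take a vector in the kernel of the Jacobian of this system at the stationary equilibrium. Extend it beyond depth $N$ by the derivative of the frozen value and the linearized population equation. Its expectations at the root form an $N$-plan with $m_0=\zeta=0$, so $m_1=0$ by regularity. The population state is the same at all children of the root, so its perturbation vanishes at each of them. Each subtree carries the same problem with horizon $N-1$. By induction all population perturbations vanish, and by backward recursion so do all value perturbations.

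The implicit function theorem gives local uniqueness and a $C^1$ map $s_{t+1}=\Phi(s_t,z_t,\varepsilon)$ with $\Phi(s^*,z,0)=s^*$. Taking expectations in the differentiated system shows that its derivatives there are $A_N$ in $s$ and $C_Nc\rho z$ in $\varepsilon$. Choose a norm with $\|A_N\|<1$. For small $\varepsilon$, the maps $\Phi(\cdot,z,\varepsilon)$ are uniform contractions of a small ball around $s^*$ into itself. Iterating from the infinite past defines $s_t^\varepsilon$, and $s_t^\varepsilon-s^*=O(\varepsilon)$. The error $e_t=s_t^\varepsilon-s^*-\varepsilon m_t$ is bounded and satisfies $e_{t+1}=A_Ne_t+o(\varepsilon)$ uniformly. Hence $e_t=o(\varepsilon)$ uniformly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
Assume (a). Replace $m$ by $\Sigma^{-1/2}m$ and $y$ by $\Sigma^{1/2}y$. In the new variables
\[
A=W=\Lambda,
\]
where $\Lambda$ is the original matrix $\Sigma^{-1/2}W\Sigma^{-1/2}=\Sigma^{-1/2}A\Sigma^{1/2}$. It is symmetric, with eigenvalues in $(0,1]$. The substitution preserves $B\succeq0$ and the one-price form. Put
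\[
M=\Lambda^{-1}+\beta\Lambda-(1+\beta)I\succeq0,\qquad S=M+B,\qquad \Theta_N=I-\beta\Lambda-B+R_N .
\]
Multiplying \eqref{eq:law} by $(I-\beta\Lambda)\Lambda^{-1}$ gives
\begin{equation}\label{eq:flow}
\Theta_N(m_{t+1}-m_t)+Sm_{t+1}=F_N\zeta_t .
\end{equation}
The matrix $\Theta_N+S=\Lambda^{-1}-\beta I+R_N$ is positive definite and nondecreasing in $N$. So every horizon is regular, and $A_N=I-(\Theta_N+S)^{-1}S$ has the same eigenvalues as $I-S^{1/2}(\Theta_N+S)^{-1}S^{1/2}$. They are real and at most one. They are nondecreasing in $N$ by the min--max principle. For $N\ge1$ we have $\Theta_N\succeq I-\beta\Lambda\succ0$, so they are positive. This proves (b) and the last assertion. Clearly (b) implies (c).

Assume (c). The choice $B=0$ shows that $A$ has positive eigenvalues. For general $B$, \eqref{eq:law} gives
\[
A_1^{-1}=A^{-1}+ZB,\qquad Z=A^{-1}W(I-\beta A')^{-1},
\]
and $Z$ is invertible. Replacing $B$ by $tB$ and letting $t\to\infty$ shows that $ZB$ has real nonnegative eigenvalues for every $B\succeq0$. Write $Z=Z_s+Z_a$ with $Z_s$ symmetric and $Z_a$ skew-symmetric. The choice $B=vv'$ gives $Z_s\succeq0$.

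Next take $B=(Z_s+\delta I)^{-1}$ with $\delta>0$. Then $B^{1/2}ZB^{1/2}=E+K$, where $0\preceq E\preceq I$ and $K=B^{1/2}Z_aB^{1/2}$. Since the eigenvalues of $E+K$ are real,
\[
0\le\operatorname{tr}(E+K)^2=\operatorname{tr}E^2-\operatorname{tr}K'K ,
\]
so $K$ stays bounded as $\delta\to0$. If $Z_sv=0$, then $Z_av=\sqrt\delta\,B^{-1/2}Kv\to0$. Thus $Zv=0$ and $v=0$. We may therefore take $\delta=0$. Then $I+K$ has real eigenvalues, which forces $K=0$.

So $Z$ is symmetric, and hence so is $\Sigma=A^{-1}W=(I-\beta A)Z(I-\beta A')+\beta W$. Finally, $W^{-1}\Sigma$ is similar to $A^{-1}$ and has positive eigenvalues. Therefore $\Sigma\succ0$.
\end{proof}

The next proof uses Perron's theorem and the following fact \citep[Chapter 6]{bp}.
\begin{quote}
(P) A symmetric, positive definite, irreducible matrix with nonpositive off-diagonal entries has an inverse whose entries are all positive.
\end{quote}

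\begin{proof}[Proof of Theorem~\ref{thm:vol}]
We keep the coordinates and notation of \eqref{eq:flow}. The kernel of $M$ consists of the fixed vectors of $\Lambda$, so the one-price condition gives $S\succ0$. All roots are then below one, and every $N\ge1$ is stable. With $g_N=G_Nc$ and $f_N=c-(1-\rho)g_N$, equation \eqref{eq:flow} gives
\begin{equation}\label{eq:T}
T_N(w)=c'Y_N(w),\qquad Y_N(w)=\big(S+(1-w)\Theta_N\big)^{-1}f_N .
\end{equation}
Put $\Gamma_{N+1}=(\Lambda^{-1}+R_N)^{-1}$, so that $\Gamma_1=\Lambda$. For $N\ge1$, \eqref{eq:ric} gives $R_N=B+\beta(\Lambda-\Gamma_N)$. Together with \eqref{eq:G}, this yields
\begin{equation}\label{eq:rec}
\Theta_N=I-\beta\Gamma_N,\qquad \Gamma_{N+1}^{-1}=(1+\beta)I+S-\beta\Gamma_N,\qquad g_N=\beta\Gamma_N(c+\rho g_{N-1}).
\end{equation}

\textit{Step 1: a basis in which these matrices are positive.} The span of the vectors $\Lambda^kc$ is invariant under $\Lambda$ and $B$. Its orthogonal complement does not affect $Q$, so we discard the complement. The map $\lambda\mapsto\lambda^{-1}+\beta\lambda$ is injective on $(0,1]$, so the vectors $M^kc$ span the same space. Apply the Gram--Schmidt procedure to $c,-Mc,M^2c,\dots$. In the resulting basis, $c$ is a positive multiple of the first unit vector. The matrices $M$ and $S$ are tridiagonal, with negative entries next to the diagonal. By (P), $S^{-1}$ has positive entries.

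Define $\Lambda_0=0$ and $\Lambda_{k+1}=((1+\beta)I+M-\beta\Lambda_k)^{-1}$. On an eigenvector of $\Lambda$ with eigenvalue $\lambda$, this is the iteration $\ell\mapsto(\lambda^{-1}+\beta\lambda-\beta\ell)^{-1}$. It increases from $0$ to its smaller fixed point, which is $\lambda$. Thus each inverted matrix is positive definite and $\Lambda_k\to\Lambda$. By (P) and induction, all $\Lambda_k$ have nonnegative entries, and hence so does $\Lambda$. Applying (P) to $\Lambda^{-1}=(1+\beta)I+M-\beta\Lambda$, and then inductively to \eqref{eq:rec}, shows that every $\Gamma_N$ has positive entries. So does every $g_N$, since $g_0=\beta\sum_{k\ge0}(\beta\rho)^k\Lambda^{k+1}c$.

\textit{Step 2: one more period of foresight is a change of rank one.} We claim that for $N\ge0$
\begin{equation}\label{eq:rank}
\Theta_{N+1}-\Theta_N=R_{N+1}-R_N=r_Nr_N',\qquad g_N-g_{N+1}=\eta_Nr_N .
\end{equation}
Here $r_0=\sqrt b\,c$, $\eta_0=0$ and, with $h_N=(1+r_{N-1}'\Gamma_Nr_{N-1})^{1/2}$,
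\begin{equation}\label{eq:reta}
r_N=\frac{\sqrt\beta}{h_N}\,\Gamma_Nr_{N-1},\qquad \eta_N=\frac{\beta\rho\,\eta_{N-1}+r_{N-1}'g_N}{\sqrt\beta\,h_N}.
\end{equation}
The case $N=0$ is immediate. Suppose that \eqref{eq:rank} holds at $N-1$, and write $r=r_{N-1}$. Then $\Gamma_{N+1}^{-1}=\Gamma_N^{-1}+rr'$. The Sherman--Morrison formula gives $\beta(\Gamma_N-\Gamma_{N+1})=r_Nr_N'$ and $\Gamma_{N+1}r=r_N/(\sqrt\beta h_N)$. By \eqref{eq:rec},
\[
\Gamma_{N+1}^{-1}(g_N-g_{N+1})=rr'g_N+\beta\rho(g_{N-1}-g_N)=(r'g_N+\beta\rho\,\eta_{N-1})\,r .
\]
This proves the claim. By Step 1, for $N\ge1$ we have $\eta_N>0$, and $r_N$ has positive entries.

\textit{Step 3: the limit.} The matrices $\Gamma_N$ decrease in the order $\preceq$ and are bounded below by $((1+\beta)I+S)^{-1}$. Their limit $\Gamma\preceq I$ satisfies $\Gamma^{-1}+\beta\Gamma=(1+\beta)I+S$. Its eigenvalues lie in $(0,1)$ because $S\succ0$, and its entries are positive by (P). By \eqref{eq:rec}, $g_N\to g=\beta\Gamma(I-\beta\rho\Gamma)^{-1}c$. Also
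\[
S+(1-w)\Theta_N\to(I-\beta\Gamma)\Gamma^{-1}(I-w\Gamma).
\]
So the law of motion converges to $m_{t+1}=\Gamma m_t+g\xi_t/\beta$, and
\[
Y_N(w)\to(I-w\Gamma)^{-1}g/\beta\quad\text{uniformly on }|w|\le1 .
\]
Under rational expectations, eliminating $y$ from \eqref{eq:plan} gives
\[
\Gamma^{-1}(m_j-\Gamma m_{j-1})-\beta(m_{j+1}-\Gamma m_j)=\rho^{j-1}c\,\xi .
\]
Its unique bounded solution is $m_j-\Gamma m_{j-1}=\rho^{j-1}g\xi/\beta$, which is the same law. In particular $L_N\to L_\infty$, and $\sigma_N\to\sigma_\infty$ when $\rho<1$.

\textit{Step 4: part (i).} By \eqref{eq:T} and \eqref{eq:rank},
\[
L_{N+1}-L_N=(1-\rho)\,\eta_N\,c'S^{-1}r_N .
\]
This is zero for $N=0$ and positive for $N\ge1$. The vector $S^{-1}c$ is a positive multiple of $M^{-1}c$ or, if $M$ is singular, of the projection of $c$ on $\ker M$. Since $f_1=(I-\beta\Lambda)(I-\beta\rho\Lambda)^{-1}c$, in both cases $L_1=f_1'S^{-1}c>0$.

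\textit{Step 5: part (ii), the first period.} We may assume that the horizon $0$ is stable. Equation \eqref{eq:law}, with $R_0=0$ and $R_1=bcc'$, gives
\[
T_0=\frac{D}{1+bwK},\qquad T_1=\frac{D}{1+bK},
\]
where
\[
K(w)=c'(I-w\Lambda)^{-1}\Lambda(I-\beta\Lambda)^{-1}c,\qquad D(w)=c'(I-w\Lambda)^{-1}\Lambda(I-\beta\rho\Lambda)^{-1}c .
\]
Both are positive combinations of functions $1/(1-\lambda w)$ with $0<\lambda\le1$. Let $|w|=1$ and $w\ne1$. Then $\operatorname{Re}D(w)>0$ and
\[
\operatorname{Re}\frac{1-w}{1-\lambda w}=\frac{(1+\lambda)(1-\operatorname{Re}w)}{|1-\lambda w|^2}>0 .
\]
Therefore $|1+bK|^2-|1+bwK|^2=2b\operatorname{Re}[(1-w)K]>0$, and $|T_1(w)|<|T_0(w)|$. The spectral density of $Q$ is $|T_N|^2$ times that of $\xi$, so $\sigma_1<\sigma_0$.

\textit{Step 6: part (ii), long horizons.} Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the $\ell^2$ inner product and norm of Taylor coefficients. Put $\Psi_N=T_N/(1-\rho w)$. The innovations of $\xi_t$ are uncorrelated, so $\sigma_N^2$ is a fixed positive multiple of $\|\Psi_N\|^2$. By \eqref{eq:T} and \eqref{eq:rank},
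\begin{equation}\label{eq:inc}
Y_{N+1}-Y_N=\big(S+(1-w)\Theta_{N+1}\big)^{-1}r_N\,\big[(1-\rho)\eta_N-(1-w)\,r_N'Y_N\big].
\end{equation}

Let $\mu$ be the largest eigenvalue of $\Gamma$, and let $e$ be its positive unit eigenvector. Put $e_N=r_N/|r_N|$, so that $e_N=\Gamma_Ne_{N-1}/|\Gamma_Ne_{N-1}|$. For fixed $k$, we have $e_{N+k}-\Gamma^ke_N/|\Gamma^ke_N|\to0$ as $N\to\infty$. By Perron's theorem, $\Gamma^kv/|\Gamma^kv|\to e$ uniformly over nonnegative unit vectors $v$. Hence $e_N\to e$.

Put $\tau_N=\eta_N/|r_N|$ and $\gamma=e'g/\beta>0$. By \eqref{eq:reta},
\begin{equation}\label{eq:tau}
\tau_N=\frac{\rho\,\tau_{N-1}+e_{N-1}'g_N/\beta}{|\Gamma_Ne_{N-1}|}.
\end{equation}
If $\rho<\mu$, then $\tau_N\to\gamma/(\mu-\rho)$. If $\rho\ge\mu$, then $\tau_N\to\infty$, because a finite lower limit $\ell$ would satisfy $\ell\ge(\rho\ell+\gamma)/\mu>\ell$. Moreover $e_N'Y_N\to\gamma/(1-\mu w)$. Let $\nu=\max(\rho,\mu)$. Using the identity
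\[
(1-\rho)(1-\mu w)-(\mu-\rho)(1-w)=(1-\mu)(1-\rho w),
\]
we find in both cases that the bracket in \eqref{eq:inc}, divided by $\eta_N$, tends to $(1-\nu)(1-\rho w)/(1-\nu w)$. Thus, uniformly on $|w|\le1$,
\[
\frac{\Psi_{N+1}-\Psi_N}{\eta_N|r_N|}\ \longrightarrow\ \Xi(w)=\frac{\mu\,c'e}{(1-\beta\mu)(1-\mu w)}\cdot\frac{1-\nu}{1-\nu w}.
\]
All Taylor coefficients of $\Xi$ are positive. So are those of $\Psi_\infty=c'(I-w\Gamma)^{-1}g/[\beta(1-\rho w)]$. It follows that
\[
\frac{\|\Psi_{N+1}\|^2-\|\Psi_N\|^2}{\eta_N|r_N|}\ \longrightarrow\ 2\langle\Xi,\Psi_\infty\rangle>0 .
\]
So $\sigma_N$ is eventually strictly increasing. Its limit is $\sigma_\infty$ by Step 3.

\textit{Step 7: part (iii).} All quantities are now scalars, and $f_N>0$ by Step 4. For $N\ge1$ the numbers $\theta_N=\Theta_N/S$ are positive and strictly increasing, and the root is $a=\theta_N/(1+\theta_N)$. The variance of $Q$ is $L_N^2\operatorname{Var}(\xi)(1-a)(1+a\rho)/[(1+a)(1-a\rho)]$. Hence, up to a constant factor,
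\begin{equation}\label{eq:phi}
\sigma_N=\frac{f_N}{\varphi(\theta_N)},\qquad \varphi(\theta)^2=\frac{(1+2\theta)(1+(1-\rho)\theta)}{1+(1+\rho)\theta}.
\end{equation}
The function $\varphi^2$ is an affine function minus a positive multiple of $1/(1+(1+\rho)\theta)$. So $\varphi$ is strictly concave for $\theta>0$.

By \eqref{eq:rank}, the segment from $(\theta_N,f_N)$ to $(\theta_{N+1},f_{N+1})$ has slope $(1-\rho)S\tau_N$. By \eqref{eq:tau} and \eqref{eq:rec}, $\tau_N=\rho\tau_{N-1}/\Gamma_N+c+\rho g_{N-1}$. We also have $\Gamma_{N+1}^{-1}-\Gamma_N^{-1}=r_{N-1}^2$ and $g_{N-1}-g_N=\tau_{N-1}r_{N-1}^2$. These give
\[
\tau_{N+1}-\tau_N=\rho\,(\tau_N-\tau_{N-1})/\Gamma_{N+1}.
\]
As $\tau_1>\tau_0=0$, the slopes increase. So the points $(\theta_N,f_N)$ lie on the graph of a positive convex function. Its ratio to $\varphi$ is strictly quasiconvex, and therefore $\sigma_N<\max(\sigma_{N-1},\sigma_{N+1})$ for $N\ge2$. Let $N^*$ be the first $N$ with $\sigma_N\le\sigma_{N+1}$. By (ii) it exists and is at least one. Part (iii) follows.

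\textit{Step 8: part (iv).} Now $f_N=c$ and $L_N=L=c'S^{-1}c$. For $N\ge1$, diagonalizing $S$ and $\Theta_N$ simultaneously in \eqref{eq:T} gives
\[
T_N(w)=\sum_i\frac{\alpha_i}{1-a_iw},\qquad
U_N(w):=\frac{L-wT_N(w)}{1-w}=\sum_i\frac{\alpha_i}{(1-a_i)(1-a_iw)},
\]
where $\alpha_i\ge0$ and $a_i\in(0,1)$ depend on $N$. The two variances in (iv) are $\|T_N\|^2$ and $\|U_N\|^2$ times the variance of the increments of $\xi$. Since $\Theta_{N+1}\succeq\Theta_N$, we have $T_N\ge T_{N+1}$ and $U_{N+1}\ge U_N$ on the interval $(0,1)$. These pairs of functions are distinct, because the derivative of $T_N$ at $1$ is $c'S^{-1}\Theta_NS^{-1}c$, which increases by $(c'S^{-1}r_N)^2>0$.

Let $\Phi_1\ne\Phi_2$ be two sums of this form with $\Phi_1\ge\Phi_2$ on $(0,1)$. The identity $\langle\Phi,1/(1-aw)\rangle=\Phi(a)$ gives $\langle\Phi_1-\Phi_2,\Phi_2\rangle\ge0$. Hence
\[
\|\Phi_1\|^2-\|\Phi_2\|^2\ge\|\Phi_1-\Phi_2\|^2>0 .
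\]
Applying this to $(T_N,T_{N+1})$ and to $(U_{N+1},U_N)$ proves (iv).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $\Lambda=c=1$ and $S=b$. Fix $N\ge1$ and let $b\to0$. Then $r_N\to0$, $\Gamma_N\to1$ and $\Theta_N\to1-\beta$. Moreover
\[
f_N\to\frac{1-\beta}{1-\beta\rho},\qquad (1-\rho)\tau_N\to\frac{1-\rho^N}{1-\beta\rho}.
\]
The derivative of $\log\varphi(\Theta/b)^2$ in $\Theta$ tends to $1/\Theta$, locally uniformly. By \eqref{eq:rank} and \eqref{eq:phi},
\[
\frac{\log\sigma_{N+1}^2-\log\sigma_N^2}{r_N^2}\ \longrightarrow\ \frac{2(1-\rho^N)-1}{1-\beta}.
\]
The limit is negative if $\rho^N>1/2$ and positive if $\rho^N<1/2$. Apply this to the finitely many $N$ up to the half-life, and then use Theorem~\ref{thm:vol}(iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
\textit{Lumpy investment.} Let
\[
K(x,x')=\exp\big(-(k_01_{\{x\ne x'\}}+k_1|x'-x|+k_2|x'-x|^2)/\kappa\big).
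\]
This is the entrywise product of three matrices: a convex combination of the identity and the matrix of ones, an exponential kernel, and a Gaussian kernel. Each is positive definite when its coefficient is positive, and is the matrix of ones otherwise. By the Schur product theorem, $K\succ0$.

With $h=\exp((\beta V^*-\psi)/\kappa)$ we have $P(x,x')=K(x,x')h(x')/(Kh)(x)$, and $s^*(x)$ is proportional to $h(x)(Kh)(x)$. Put $D=\operatorname{diag}(s^*)$. Then $DP$ is symmetric and positive definite, and so is $\Omega=D^{1/2}PD^{-1/2}$. The largest eigenvalue of $\Omega$ is $1$, and it is simple. Differentiating $H$ twice gives
\[
W=\tfrac\beta\kappa(D-P'DP)=\tfrac\beta\kappa D^{1/2}(I-\Omega^2)D^{1/2}=P'\Sigma,\qquad
\Sigma=\tfrac\beta\kappa D^{1/2}(\Omega^{-1}-\Omega)D^{1/2}.
\]
Both $W$ and $\Sigma$ are positive semidefinite, and their kernel consists of the constant vectors. So both are positive definite on $\mathcal X$.

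\textit{Ladder.} Use as coordinates the masses $m_x$ strictly above $x$, for $0\le x<n$. The dual coordinates are $\Delta_x=V(x+1)-V(x)$. Reversibility is invariant under such a change of basis. A perturbation passes through the investment stage $U$ and then the depreciation stage $D$:
\[
(Um)_x=(1-\theta_x)m_x+\theta_xm_{x-1}\quad(0\le x\le n),\qquad
(D\tilde m)_x=(1-\delta)\tilde m_x+\delta\tilde m_{x+1}\quad(0\le x<n),
\]
with $m_{-1}=m_n=0$. Thus $A=DU$. A firm at $x$ maximizes $\beta\theta(D'\Delta)_x-k(\theta)$, and $1/k''(\theta)=\theta(1-\theta)/\kappa$. Therefore
\[
W=\tfrac\beta\kappa DED',\qquad E=\operatorname{diag}\big(s^*_x\theta_x(1-\theta_x)\big).
\]
This is positive definite, because $E\succ0$ and $D$ has full row rank. In a stationary equilibrium the flows between neighboring rungs balance:
\[
j_x:=(1-\delta)s_x^*\theta_x=\delta s^*_{x+1}(1-\theta_{x+1})>0 .
\]
The nonzero entries of $ED'$ are then $(ED')_{x,x}=(1-\theta_x)j_x$ and $(ED')_{x+1,x}=\theta_{x+1}j_x$. So $ED'=U\operatorname{diag}(j)$, and $W=A\cdot\frac\beta\kappa\operatorname{diag}(j)$.
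\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
We use the ladder notation above. Let $k^*(v)=\max_\theta\{\theta v-k(\theta)\}$. Its derivative is the optimal $\theta$, which is nondecreasing in $v$ and lies in $[0,1)$. With $v=D'\Delta$,
\[
H_{x+1}(V)-H_x(V)=v_x-k^*(v_x)+k^*(v_{x+1}),
\]
and this is nondecreasing in $\Delta$. Since $q$ is nondecreasing, value iteration shows that raising prices at all future histories weakly raises every $\Delta_x$, and hence every $\theta_x$. Next period's masses above each rung are given by $DU$, now with $m_{-1}=1$. They are nondecreasing in the current masses and in $\theta$.

Suppose that $\limsup_t\max\bar Q_t<\bar Q^z$. From some date on, prices on all histories are at least as high as those under the frozen output $\bar Q^z$. Consider a history that stays at $z$ from that date. Along it, firms invest at least as much as under the zero-foresight policy at the rest point. So the population stochastically dominates the one that this policy generates from the same starting distribution.

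Under that policy, rung $0$ is accessible from every rung and has a self-loop. The dominated distribution therefore converges to the unique invariant distribution, which is the rest point. Hence $\liminf_t\bar Q_t\ge\bar Q^z$ along this history, a contradiction. The other inequality follows by reversing the comparisons.
\end{proof}

\end{document}
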